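# COERCIVE MULTIFUNCTIONS THAT ARE WEAKLY UPPER SEMICONTINUOUS ON A WHOLE BANACH SPACE FORCE A HILBERTIAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a real Banach space $X$ is isomorphic to a Hilbert space if and only if there is a coercive multifunction from $X$ to $X^*$, with nonempty bounded values, that is weak-to-weak\* upper semicontinuous on all of $X$ (not merely on bounded sets). No monotonicity is assumed. Hence the coercive existence theorem of Ceng, Ansari and Yao, which is stated for reflexive spaces, applies to an ordinary variational inequality on the whole space only in isomorphs of Hilbert spaces. The proof uses Baire category to extract finitely many bounded linear operators from such a multifunction on a separable space. We also determine the coercivity that remains possible in $\ell_p$, $1<p<\infty$, $p\ne2$: for positive nonincreasing $\varepsilon$, the rate $\|x\|\varepsilon(\|x\|)$ is attainable exactly when $\int_1^\infty\varepsilon(t)^{p/(p-1)}\,dt/t<\infty$.

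**Key words:** *variational-like inequalities, weakly upper semicontinuous multifunctions, coercivity, characterizations of Hilbert spaces, Baire category*

**Mathematics Subject Classification:** *49J40, 47J20, 47H04, 46C15*

## 1 Introduction

Existence theorems for variational inequalities on unbounded sets usually combine continuity, generalized monotonicity and coercivity. Much effort has gone into weakening monotonicity; see for instance [3, 4, 7]. This widens the class of spaces covered only if the other two hypotheses can hold together in those spaces.

In 1999, Chen [4] studied semimonotone mappings, and Fang and Huang [7] later treated relaxed $\eta-\alpha$ monotone ones. Ceng, Ansari and Yao [3] passed to compositely pseudomonotone multifunctions. Their Theorem 2.10, stated in an arbitrary reflexive space, requires coercivity together with upper semicontinuity for the weak topologies on the entire unbounded feasible set. Bounded linear operators have this continuity. However, a coercive linear operator $X\to X^*$ yields an equivalent inner product by symmetrization; see Drivaliaris and Yannakakis [5] for further linear results. Nonlinear characterizations of Hilbert spaces, such as that of Fabian, Whitfield and Zizler [6], use Lipschitz conditions.

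Weak continuity has mostly been examined for particular operators. The standard duality mapping of $\ell_p$ is weakly continuous on bounded sets (Browder [2]), whereas that of $L_p[0,1]$, $p\neq2$, is not (Opial [12]). More recently, Steck [13] showed that a $p$-Laplacian fails a related hypothesis of Ky Fan. These results do not decide whether some other nonlinear operator, or some multifunction, meets the requirements of [3].

We show that on a whole space none does, unless the space is isomorphic to a Hilbert space. Section 2 contains a structure theorem for separable spaces. For a single-valued weakly continuous map, it says that on a weak neighborhood of the origin the map is a combination of finitely many linear operators, with bounded variable coefficients, plus a bounded remainder. Section 3 gives the characterization of Hilbert spaces and the exact coercivity rates in $\ell_p$. Section 4 draws the consequences for [3] and gives examples that mark their limits.

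All spaces are real. A space is *Hilbertian* if it is isomorphic to a Hilbert space, and a subspace is *cofinite* if it is closed and of finite codimension. We write $B_X$ for the closed unit ball, $2^X$ for the family of nonempty subsets of $X$, and $p'=p/(p-1)$. "Countable dimension" means finite or countably infinite algebraic dimension.

## 2 Weakly Upper Semicontinuous Multifunctions in Separable Banach Spaces

**Definition 2.1.** Let $X$ and $E$ be Banach spaces. A multifunction $T:X\to2^{E^*}$ is *weakly upper semicontinuous* if its values are bounded and it is upper semicontinuous from $\sigma(X,X^*)$ to $\sigma(E^*,E)$ on all of $X$. We put
$$\iota(x,w)=\inf_{\xi\in T(x)}\langle\xi,w\rangle,\qquad x\in X,\ w\in E.$$

The function $\iota$ is finite and weakly lower semicontinuous in $x$. In $w$ it is continuous, superadditive and positively homogeneous.

For the rest of this section, $X$ and $E$ are separable, and $D$ is a countable dense $\mathbb Q$-linear subspace of $E$. A map $u$ into $X^*$ is called *Borel* if $\langle u(\cdot),x\rangle$ is Borel for each $x\in X$. A statement holds *generically* if it holds outside a meager set. Continuous linear surjections $E^n\to E^m$ are open, so generic statements remain generic after such substitutions.

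We use the following standard facts.

**Lemma 2.2** ([8, 8.26, 8.38, 8.41, 8.46, 18.18]). *Let $P$ and $P'$ be Polish spaces.*

(i) *A nonmeager Borel subset of $P$ is comeager in some nonempty open set.*

(ii) *A Borel function $P\to\mathbb R$ has a continuous restriction to some comeager set.*

(iii) (Kuratowski–Ulam) *A Borel subset of $P\times P'$ is comeager if and only if its section at a generic point of $P$ is comeager.*

(iv) (Zero–one law) *A Borel function $E\to\mathbb R^n$ that is invariant under translations by $D$ is generically constant.*

(v) *A Borel subset of $P\times P'$ whose sections over $P$ are nonempty and compact contains the graph of a Borel map $P\to P'$.*

**Definition 2.3.** A *Borel field* on a Polish space $P$ is a family of subspaces
$$U_z=\operatorname{span}\{u_j(z):j\in\mathbb N\}\subseteq X^*,\qquad z\in P,$$
where each $u_j$ is Borel. No closure is taken.

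**Lemma 2.4.** *If $U$ and $U'$ are Borel fields, then so are $U+U'$ and $U\cap U'$. The function $z\mapsto\dim U_z$ and the set $\{z:U_z\subseteq U'_z\}$ are Borel. If $u$ is a Borel map, then on the Borel set where $u(z)\in U_z+U'_z$, the two summands can be chosen as Borel functions of $z$.*

*Proof.* Evaluation at a dense sequence of $X$ identifies $X^*$ with a subspace of $\mathbb R^{\mathbb N}$. Given finitely many Borel maps, partition $P$ into countably many Borel sets, on each of which their rank is constant and a fixed minor of that order is nonzero. On each piece, Cramer's rule gives a Borel basis for the linear relations among the maps. This proves the assertions for finitely generated fields. In general, apply this to the first $n$ generators for every $n$, and for the last assertion use the least $n$ that suffices. □

The next lemma is a form of Amitsur's lemma on locally linearly dependent operators [1].

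**Lemma 2.5.** *Let $\mathcal M$ be a finite-dimensional space of bounded operators $E\to X^*$ containing no nonzero operator of finite rank. Let $G\subseteq X^*$ be a finite-dimensional subspace. Then*
$$\{a\in E: Ma\notin G\text{ for all }M\in\mathcal M\setminus\{0\}\}$$
*is open and dense.*

*Proof.* This is the set where the evaluation map $\mathrm{ev}_a:\mathcal M\to X^*/G$ is injective, so it is open. In a given open ball, choose $a$ maximizing the rank of $\mathrm{ev}_a$. Let $\mathrm{ev}_a(M_1),\dots,\mathrm{ev}_a(M_r)$ be a basis of the range.

Suppose that $\mathrm{ev}_a(M_0)=0$ with $M_0\ne0$. As $M_0$ has infinite rank, some $\mathrm{ev}_h(M_0)$ lies outside that range. Then the vectors $\mathrm{ev}_{a+th}(M_i)$, $0\le i\le r$, are independent for small $t\neq0$. This contradicts maximality. □

We also need a local version of the classical fact that Borel additive functions are linear.

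**Lemma 2.6.** *Let $S,S'\subseteq E$ be open balls, with the diameter of $S$ smaller than the radius of $S'$. Let $u:E\to X^*$ be Borel, and suppose that $u(s+t)=u(s)+u(t)$ for generic $(s,t)\in S\times S'$. Then there are a bounded linear $L:E\to X^*$ and $\gamma\in X^*$ such that $u(s)=Ls+\gamma$ for generic $s\in S$.*

*Proof.* Let $S_0$ be the set of $s\in S$ for which the equation holds for generic $t\in S'$. It is comeager in $S$.

Suppose that $s_1,\dots,s_4\in S_0$ and $s_1+s_2=s_3+s_4$. For generic $t$ such that $t$ and $t'=t+s_1-s_4$ both lie in $S'$, we have
$$u(s_1)-u(s_3)=u(s_1+t)-u(s_3+t)=u(s_4+t')-u(s_2+t')=u(s_4)-u(s_2).\tag{2.1}$$

Fix $x\in X$, and let $Z$ be a comeager set on which $u_x=\langle u(\cdot),x\rangle$ has a continuous restriction. If $s_n\in S_0$ and $s_n\to s\in S$, choose $t\in S'$ such that the equation holds at every $(s_n,t)$, and $s+t$ and all $s_n+t$ lie in $Z$. Then $u_x(s_n)=u_x(s_n+t)-u_x(t)$ converges. Thus $u_x|_{S_0}$ extends continuously to $S$.

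A generic quadruple in $S$ with $s_1+s_2=s_3+s_4$ has all its entries in $S_0$. By (2.1) and continuity, the extension satisfies Jensen's equation, so it is affine. Hence there is a continuous linear functional $\beta(\cdot,x)$ on $E$ with
$$\beta(s-s',x)=\langle u(s)-u(s'),x\rangle,\qquad\forall s,s'\in S_0.$$
Since $S_0-S_0$ is a neighborhood of zero, $\beta$ is also linear and continuous in $x$. By uniform boundedness it is a bounded bilinear form. Define $L$ by $\langle Lh,x\rangle=\beta(h,x)$. □

We now show that generic linear relations among the values of a field at $a$, $b$ and $a-b$ come from bounded linear operators.

**Theorem 2.7.** *Let $U$ be a Borel field on $E$ such that $U_{-a}=U_a=U_{a+d}$ for all $a\in E$ and $d\in D$. Put*
$$W(a,b)=U_a\cap(U_b+U_{a-b}).$$
*Then there are a subspace $N\subseteq X^*$ and a linear space $\mathcal L$ of bounded operators $E\to X^*$, both of countable dimension, such that $\mathcal L$ contains no nonzero operator of finite rank and*
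$$W(a,b)\subseteq\mathcal La+N\qquad\text{for generic }(a,b)\in E^2.\tag{2.2}$$

*Proof.* **Step 1.** We find a subspace $N_0$ of countable dimension such that, for every subspace $M\subseteq X^*$ of countable dimension,
$$U_a\cap M\subseteq N_0\qquad\text{for generic }a.\tag{2.3}$$

Let $U_a^n$ be the span of the first $n$ generators. Consider triples $(n,r,O)$, where $n,r\in\mathbb N$ and $O$ belongs to a countable base of nonempty open sets of $E$. Whenever some $M$ of countable dimension satisfies $\dim(U_a^n\cap M)\ge r$ generically on $O$, select one such $M$. Let $N_0$ be the sum of the selected spaces.

If (2.3) failed for some $M$, Lemma 2.2(i) would give a triple with
$$\dim\big(U_a^n\cap(M+N_0)\big)\ge r>\dim(U_a^n\cap N_0)$$
generically on $O$. This contradicts the choice of $N_0$.

Replace $U_a$ by $U_a+N_0$. This preserves the hypotheses and only enlarges $W$. It also preserves (2.3), as one sees by applying the original statement to $M+N_0$. By the Kuratowski–Ulam theorem,
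$$U_a\cap U_b=U_a\cap(U_b+U_c)=N_0\qquad\text{for generic }(a,b,c).\tag{2.4}$$

**Step 2.** Fix $a$, a finite-dimensional subspace $G\subseteq U_a$ and an inner product on $G$. The orthogonal projection of $G$ onto $G\cap W(a,b)$ is a Borel function of $b$, by Lemma 2.4 and the Gram–Schmidt process. It is invariant under translations by $D$, so it is generically constant.

Exhausting $U_a$ by a sequence of such spaces $G$, we obtain a subspace $W_a$ with $W(a,b)=W_a$ for generic $b$. This holds for every $a$, and the set of triples with $W(a,b)=W(a,c)$ is Borel. Therefore
$$W(a,b)=W(a,c)\qquad\text{for generic }(a,b,c).\tag{2.5}$$

**Step 3.** We claim that for generic $(a,b,c)$, all $v\in U_a$, $v_b\in U_b$ and $v_c\in U_c$ satisfy
$$v-v_b\in U_{a-b},\quad v-v_c\in U_{a-c}\quad\Longrightarrow\quad v_b-v_c\in U_{b-c}.\tag{2.6}$$

Assume the left side and put $e=v-v_b$. By (2.5) at $(a-b,a,a-c)$,
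$$e\in W(a-b,a)=W(a-b,a-c).$$
So $e=e'+e''$ with $e'\in U_{a-c}$ and $e''\in U_{c-b}$. By (2.5) at $(c-b,a-b,c)$,
$$e''\in W(c-b,a-b)=W(c-b,c)\subseteq U_b+U_c.$$
Finally, (2.4) at $(a-c,b,c)$ gives
$$v_c-v_b-e''=e'-(v-v_c)\in(U_b+U_c)\cap U_{a-c}=N_0.$$
Thus $v_c-v_b\in U_{b-c}$. All three substitutions are automorphisms of $E^3$, so the claim follows.

**Step 4.** By the Kuratowski–Ulam theorem, we can fix $a$ such that, for generic $(b,c)$, implication (2.6) holds and
$$W(b,c)=W(b,a),\qquad U_b\cap U_{a-b}=N_0.\tag{2.7}$$
Let $(v_m)$ be a sequence spanning $W_a$. Lemma 2.4 gives Borel maps $\ell_m:E\to X^*$ such that
$$\ell_m(b)\in U_b,\qquad v_m-\ell_m(b)\in U_{a-b}\qquad\text{for generic }b.$$

For generic $b$, take any $u\in W(b,a)$. Write $u=v-e$ with $v\in U_a$ and $e\in U_{a-b}$. Then $v\in W(a,b)=W_a$, so $v$ is a finite sum $\sum t_mv_m$, and
$$u-\sum t_m\ell_m(b)\in U_b\cap U_{a-b}=N_0.$$
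In view of (2.7),
$$W(b,c)\subseteq\operatorname{span}\{\ell_m(b):m\in\mathbb N\}+N_0\qquad\text{for generic }(b,c).\tag{2.8}$$

**Step 5.** Fix $m$ and write $\ell=\ell_m$. For generic $b$ and all $d\in D$, the invariance of $U$ gives
$$\ell(b+d)-\ell(b)\in U_b\cap U_{a-b}=N_0.\tag{2.9}$$
By (2.6), $\ell(b)-\ell(c)\in U_{b-c}$ for generic $(b,c)$. Grouping terms in two ways, we obtain, for generic $(b,s,t)$,
$$\ell(b+s+t)-\ell(b+s)-\ell(b+t)+\ell(b)\in U_s\cap U_t=N_0.$$

Now $N_0$ is a countable union of finite-dimensional subspaces. By Lemma 2.2(i) and (iii), there are a finite-dimensional $G\subseteq N_0$, a point $b_0$ and open balls $S,S'$ such that this second difference, at $b=b_0$, lies in $G$ for generic $(s,t)\in S\times S'$. Shrink $S$ as required in Lemma 2.6.

Let $\pi$ be a weak\* continuous projection on $X^*$ with kernel $G$. Apply Lemma 2.6 to $u(s)=\pi(\ell(b_0+s)-\ell(b_0))$. We obtain a bounded operator $L_m$ and $\gamma_m\in X^*$ with
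$$\ell(b)\in L_mb+\gamma_m+N_0\qquad\text{for generic }b\in b_0+S.$$
The translates of this ball by $D$ cover $E$. Hence (2.9) yields
$$\ell_m(b)\in L_mb+\operatorname{span}\big(L_m(D)\cup\{\gamma_m\}\big)+N_0\qquad\text{for generic }b\in E.\tag{2.10}$$

Write $\operatorname{span}\{L_m:m\in\mathbb N\}=\mathcal L\oplus\mathcal F$, where $\mathcal F$ consists of its members of finite rank. Let $N$ be spanned by $N_0$, all $L_m(D)$ and $\gamma_m$, and the ranges of the operators in a basis of $\mathcal F$. Then (2.8) and (2.10) give (2.2). □

We can now prove the structure theorem.

**Theorem 2.8.** *Let $X$ and $E$ be separable Banach spaces, and let $T:X\to2^{E^*}$ be weakly upper semicontinuous. Then there are a weak neighborhood $O$ of $0$ in $X$, bounded linear operators $S_1,\dots,S_r:X\to E^*$ and a constant $C$ such that*
$$\inf_{\xi\in T(x)}\langle\xi,w\rangle\le C\Big(\|w\|+\sum_{j=1}^r|\langle S_jx,w\rangle|\Big),\qquad\forall x\in O,\ w\in E.\tag{2.11}$$

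*Proof.* **Step 1.** For $k\in\mathbb N$, let $\Gamma_k$ consist of all $(a,f_1,\dots,f_k)\in E\times(kB_{X^*})^k$ such that, for every $x\in X$,
$$\max_j|\langle f_j,x\rangle|<1\quad\Longrightarrow\quad|\langle\xi,a\rangle|\le k,\quad\forall\xi\in T(x).\tag{2.12}$$
Give $kB_{X^*}$ its compact metrizable weak\* topology. For fixed $x$ and $\xi$, (2.12) is a closed condition. So $\Gamma_k$ is closed, and so is its projection to $E$.

These projections cover $E$, by upper semicontinuity at $0$. One of them therefore contains an open ball $\Omega_0$. Fix the corresponding $k$. Lemma 2.2(v) gives Borel maps $F_1,\dots,F_k$ with
$$(a,F_1(a),\dots,F_k(a))\in\Gamma_k,\qquad\forall a\in\Omega_0.$$
Extend them by zero outside $\Omega_0$, and put $\Phi_a=\operatorname{span}\{F_1(a),\dots,F_k(a)\}$.

**Step 2.** Let $X_0$ be a countable dense subset of $X$. Call $(x,w)\in X_0\times D$ *large* if $\iota(x,w)>4k$. For each large pair, weak lower semicontinuity gives a finite-dimensional subspace $G_{x,w}\subseteq X^*$ such that
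$$\iota(x+y,w)>4k\qquad\text{whenever }G_{x,w}\text{ annihilates }y.\tag{2.13}$$
Let $G_0$ be the sum of these countably many spaces, and define a Borel field by
$$U_a=G_0+\sum_{q\in\mathbb Q\setminus\{0\},\ d\in D}\Phi_{qa+d}.$$
Then $U_{qa+d}=U_a$ for all such $q$ and $d$. Take $\mathcal L$ and $N$ from Theorem 2.7, and enlarge $N$ so that it contains $\mathcal Ld$ for every $d\in D$.

Write $\mathcal L$ and $N$ as increasing unions of finite-dimensional spaces $\mathcal L_n$ and $N_n$. As $\Phi_a$ is finite-dimensional, every $a$ satisfies
$$\Phi_a\cap(\mathcal La+N)\subseteq\mathcal L_na+N_n\tag{2.14}$$
for some $n$. This is a Borel condition on $a$. Fix $n$ for which it holds generically on an open ball $\Omega\subseteq\Omega_0$. By Lemma 2.5, after shrinking $\Omega$ there is a constant $C_1$ with
$$\|M\|+\|\nu\|\le C_1\|Ma+\nu\|,\qquad\forall a\in\Omega,\ M\in\mathcal L_n,\ \nu\in N_n.\tag{2.15}$$
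Let $a_0$ be the center of $\Omega$ and $2\rho$ its radius.

**Step 3.** Let $(x,w)$ be large, with $\|w\|<\rho$. Take a generic pair $(a_1,a_2)$ with $\|a_i-a_0\|<\rho$, and put $a_3=(a_1+a_2-w)/2\in\Omega$. Since $w=a_1+a_2-2a_3$, conditions (2.12) and (2.13) imply that
$$\max_{i,j}|\langle F_j(a_i),x+y\rangle|\ge1\qquad\text{whenever }G_{x,w}\text{ annihilates }y.$$
By the Hahn–Banach theorem, there is $\psi\in G_{x,w}$ such that
$$\langle\psi,x\rangle=1,\qquad|\psi|\le\max_{i,j}|F_j(a_i)|\ \text{ pointwise on }X.$$
Such a functional lies in the absolutely convex hull of the $F_j(a_i)$. Thus
$$\psi=v_1+v_2+v_3,\qquad v_i\in\Phi_{a_i},\quad\|v_i\|\le k.$$

Since $\psi\in G_0$ and $U_{a_3}=U_{a_1+a_2}$, we have
$$v_1\in W(a_1,-a_2),\qquad v_2\in W(a_2,-a_1),\qquad v_3\in W(a_1+a_2,a_1).$$
By (2.2) and $\mathcal Lw\subseteq N$, each $v_i$ lies in $\mathcal La_i+N$. Hence (2.14) and (2.15) give
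$$v_i=M_ia_i+\nu_i,\qquad M_i\in\mathcal L_n,\quad\nu_i\in N_n,\quad\|M_i\|+\|\nu_i\|\le kC_1.$$
Adding these equations, we find that
$$(M_1+\tfrac12M_3)a_1+(M_2+\tfrac12M_3)a_2\in G_{x,w}+\mathcal L_nw+N_n.$$
The space on the right is finite-dimensional and does not depend on $(a_1,a_2)$. Apply Lemma 2.5 to $\mathcal L_n\times\mathcal L_n$, acting on $E\times E$. As the pair is generic, both operators on the left vanish. Consequently,
$$1=\langle\psi,x\rangle=-\tfrac12\langle M_3w,x\rangle+\langle\nu_1+\nu_2+\nu_3,x\rangle.\tag{2.16}$$

**Step 4.** The bounds on $M_3$ and $\nu_i$ do not depend on $(x,w)$. So we can fix finite spanning families $(L_j)$ of $\mathcal L_n$ and $(\varphi_l)$ of $N_n$, scaled so that (2.16) always implies
$$\sum_j|\langle L_jw,x\rangle|+\sum_l|\langle\varphi_l,x\rangle|\ge1.$$
Define $S_j$ by $\langle S_jx,w\rangle=\langle L_jw,x\rangle$. We have shown, for $(x,w)\in X_0\times D$, that
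$$\|w\|<\rho,\quad\sum_j|\langle S_jx,w\rangle|+\sum_l|\langle\varphi_l,x\rangle|<1\quad\Longrightarrow\quad\iota(x,w)\le4k.$$
This extends to all $x$ by lower semicontinuity, and then to all $w$ by continuity. Put $O=\{x:\sum_l|\langle\varphi_l,x\rangle|<1/2\}$. Scaling $w$ gives (2.11). □

**Corollary 2.9.** (i) *Let $X$ and $E$ be separable, and let $T:X\to E^*$ be weak-to-weak\* continuous. Then, on a weak neighborhood of $0$,*
$$Tx=\sum_{j=1}^r\lambda_j(x)S_jx+R(x),$$
*where the $S_j$ are bounded linear operators, and the scalars $\lambda_j(x)$ and vectors $R(x)$ are bounded uniformly in $x$.*

(ii) *If two separable reflexive spaces are homeomorphic in their weak topologies, then each embeds isomorphically into a finite power of the other.*

*Proof.* By (2.11) and separation, $Tx$ lies in the weak\* compact convex set $C\big(B_{E^*}+\sum_j[-1,1]S_jx\big)$ for $x\in O$. This proves (i).

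For (ii), let $T:X\to Y$ be a weak homeomorphism, translated so that $T0=0$. Applying (i) to $T^{-1}$ and to $T$ gives
$$\|x\|\le C_2(1+\|Tx\|)\le C_3\Big(1+\sum_j\|S_jx\|\Big)$$
on a cofinite subspace of $X$. By homogeneity, the additive constant on the right can be dropped. So this subspace embeds into $Y^r$, and $X$ embeds into a larger finite power. The other embedding follows by symmetry. □

**Remark 2.10.** Step 3 of Theorem 2.7 is modelled on the configuration arguments used to coordinatize projective geometries. Over finite fields, Milićević [11] extracts linear maps from families of subspaces satisfying $U_{a+b}\subseteq U_a+U_b$. Here no such inclusion is assumed, and the zero–one law takes its place.

## 3 Coercive Multifunctions in Arbitrary Banach Spaces

In this section $X$ is any Banach space and $T:X\to2^{X^*}$. We write
$$\kappa(x)=\inf_{\xi\in T(x)}\langle\xi,x\rangle,$$
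and call $T$ *coercive* if $\kappa(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

If $Z$ is a closed subspace, the restriction $z\mapsto\{\xi|_Z:\xi\in T(z)\}$ inherits weak upper semicontinuity and has the same function $\kappa$ on $Z$. The next lemma therefore reduces our problem to separable spaces.

**Lemma 3.1** (Kwapień [9]). *A Banach space is Hilbertian if and only if it has type $2$ and cotype $2$. In particular, it is Hilbertian if all its separable closed subspaces are.*

Given bounded operators $S_1,\dots,S_r:X\to X^*$, put
$$Q(x)=(\langle S_jx,x\rangle)_{j\le r}\in\mathbb R^r.$$
We give $\mathbb R^r$ the $\ell_1$-norm $|\cdot|$. The following argument adapts the usual proof that joint essential numerical ranges are convex; compare [10].

**Lemma 3.2.** *If $|Q(x)|\ge c\|x\|^2$ on a cofinite subspace $Y_0$, for some $c>0$, then $X$ is Hilbertian.*

*Proof.* Let $\Gamma=\bigcap_Y\overline{Q(Y)}$, where $Y$ ranges over the cofinite subspaces of $Y_0$. This is a closed cone.

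Take $u,v\in\Gamma$, such a subspace $Y$, and $\delta>0$. Choose $x\in Y$ with $|Q(x)-u|<\delta$. Then choose $y\in Y$ with $|Q(y)-v|<\delta$, lying in the kernel of a norming functional of $x$ and satisfying $\langle S_jx,y\rangle=\langle S_jy,x\rangle=0$ for all $j$. We have
$$Q(x+y)=Q(x)+Q(y),\qquad\|x+y\|\ge\|x\|.$$
Thus $u+v\in\Gamma$. If $v=-u$, then $c\|x\|^2\le2\delta$, and letting $\delta\to0$ gives $u=0$.

So $\Gamma$ is a pointed closed convex cone, and some linear form $\lambda$ on $\mathbb R^r$ exceeds $1$ on $\Gamma\cap\{|u|=1\}$. The compact sets
$$\overline{Q(Y)}\cap\{u:|u|=1,\ \lambda(u)\le1\}$$
are directed downward and have empty intersection. Hence one of them is empty. On the corresponding $Y$, the bounded quadratic form $\lambda\circ Q$ is at least $c\|\cdot\|^2$. Therefore $Y$ is Hilbertian, and so is $X$. □

**Theorem 3.3.** *For a Banach space $X$, the following are equivalent:*

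(i) *there is a coercive weakly upper semicontinuous multifunction $T:X\to2^{X^*}$;*

(ii) *$X$ is Hilbertian.*

*Proof.* Under (ii), take the Riesz map of an equivalent inner product.

Assume (i). We may suppose that $X$ is separable. Apply Theorem 2.8 with $E=X$, and choose a cofinite subspace $Y_0\subseteq O$. Taking $w=x$ in (2.11) gives
$$\kappa(x)\le C(\|x\|+|Q(x)|),\qquad\forall x\in Y_0.$$
Choose $R>0$ such that $\kappa(x)\ge2CR$ when $\|x\|=R$. Then $|Q(x)|\ge R$ on the sphere of radius $R$ in $Y_0$. By homogeneity, $|Q(x)|\ge\|x\|^2/R$ on $Y_0$, and Lemma 3.2 applies. □

For weaker forms of coercivity, we use semicontinuity at a succession of scales.

**Lemma 3.4.** *Let $X$ be separable and not Hilbertian, and let $T:X\to2^{X^*}$ be weakly upper semicontinuous. There is a constant $C'$ with the following property. For every $R>1$ there are unit vectors $e_1,e_2,\dots$ such that, for all signs $\sigma_i=\pm1$, the vectors $x_m^\sigma=\sum_{i\le m}\sigma_iR^ie_i$ satisfy*
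$$\sum_{m\le n}s_m\big(\kappa(x_m^\sigma)-1\big)\le C'\Big\|\sum_{m\le n}s_mx_m^\sigma\Big\|,\qquad\forall n\in\mathbb N,\ s_m\ge0.\tag{3.1}$$
*Each $e_n$ may be required to lie in a cofinite subspace prescribed after $e_1,\dots,e_{n-1}$ have been chosen.*

*Proof.* Take $C$, $S_j$ and a cofinite $Y_0\subseteq O$ from Theorem 2.8. At stage $n$, choose a cofinite $Y_n\subseteq Y_{n-1}$, inside the prescribed subspace, such that every $y\in Y_n$ satisfies:

(a) $\langle S_je_i,y\rangle=\langle S_jy,e_i\rangle=0$ for $i<n$ and all $j$;

(b) $\iota(x_{n-1}^\sigma+y,x_{n-1}^\sigma)\ge\kappa(x_{n-1}^\sigma)-1$ for all signs;

(c) $\|u\|\le2^{2^{-n}}\|u+y\|$ for $u\in\operatorname{span}\{e_i:i<n\}$.

Condition (b) is available by weak lower semicontinuity. For (c), use Mazur's device of annihilating norming functionals of a fine finite net in the unit sphere of the span. By Lemma 3.2, there is a unit vector $e_n\in Y_n$ with $R^n|Q(e_n)|\le2^{-n}$.

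Let $w=\sum_{i\le n}t_ie_i$. By (c), $|t_i|\le4\|w\|$. By (a),
$$\sum_j|\langle S_jx_n^\sigma,w\rangle|\le\sum_{i\le n}R^i|t_i|\,|Q(e_i)|\le4\|w\|.$$
Hence $\iota(x_n^\sigma,w)\le5C\|w\|$. For $m\le n$ we have $x_n^\sigma-x_m^\sigma\in Y_{m+1}$, so (b) gives $\iota(x_n^\sigma,x_m^\sigma)\ge\kappa(x_m^\sigma)-1$. Superadditivity now yields (3.1) with $C'=5C$. □

**Theorem 3.5.** *Let $X$ contain no isomorphic copy of $\ell_1$, as is the case when $X$ is reflexive. Let $T:X\to2^{X^*}$ be weakly upper semicontinuous. Then $X$ is Hilbertian under either of the following conditions:*

(i) $\liminf_{\|x\|\to\infty}\kappa(x)/\|x\|>0$;

(ii) *$T$ is monotone and $\liminf_{\|x\|\to\infty}\kappa(x)>0$.*

*Proof.* Monotonicity gives $\kappa(tx)\ge t\kappa(x)$ for $t>1$, so (ii) implies (i).

Assume (i), and suppose that $X$ is not Hilbertian. We may take $X$ separable. Fix $c>0$ such that $\kappa(x)-1\ge c\|x\|$ for large $\|x\|$. Apply Lemma 3.4 with $R$ large, and put $\delta=1/(R-1)$. Then $\|R^{-m}x_m^\sigma-\sigma_me_m\|\le\delta$.

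For finitely many real numbers $a_m$, take $s_m=R^{-m}|a_m|$ and signs with $a_m=\sigma_m|a_m|$. From (3.1) we obtain
$$c(1-\delta)\sum|a_m|\le C'\Big(\Big\|\sum a_me_m\Big\|+\delta\sum|a_m|\Big).$$
The constant $C'$ does not depend on $R$. So for large $R$, the sequence $(e_m)$ is equivalent to the unit basis of $\ell_1$, a contradiction. □

In $\ell_p$ the attainable rates can be determined exactly.

**Theorem 3.6.** *Let $1<p<\infty$, $p\ne2$, and let $\varepsilon:[1,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent:*

(i) *some weakly upper semicontinuous $T:\ell_p\to2^{\ell_{p'}}$ satisfies $\kappa(x)\ge\|x\|\varepsilon(\|x\|)$ for all sufficiently large $\|x\|$;*

(ii) *some single-valued weak-to-weak continuous $T:\ell_p\to\ell_{p'}$ with bounded range satisfies this inequality for $\|x\|\ge1$;*

(iii) $\displaystyle\int_1^\infty\varepsilon(t)^{p'}\,\frac{dt}{t}<\infty$.

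*Proof.* Clearly (ii) implies (i).

Assume (i), and apply Lemma 3.4 with $R=4$ and all signs positive. Require each $e_{n+1}$ to vanish on a sufficiently long initial set of coordinates. We can thereby arrange that $\|e_n-b_n\|\le2^{-n}$, where the $b_n$ are disjointly supported and have norm at most one. Then $\|\sum t_ie_i\|\le2\|t\|_p$.

Take $s_m=4^{-m}a_m$, where $a$ is a nonnegative sequence supported on finitely many sufficiently large indices. The coefficient of $e_i$ in $\sum s_mx_m$ is $t_i=\sum_{m\ge i}4^{i-m}a_m$, so $\|t\|_p\le\frac43\|a\|_p$. Also, $\frac23\,4^m\le\|x_m\|\le4^{m+1}$. Thus (3.1) gives
$$\sum_ma_m\Big(\tfrac23\,\varepsilon(4^{m+1})-4^{-m}\Big)\le\tfrac83\,C'\|a\|_p.$$
By duality, $(\varepsilon(4^m))_m\in\ell_{p'}$, which is equivalent to (iii).

Assume (iii), and extend $\varepsilon$ to $[0,1]$ by the value $\varepsilon(1)$. Replacing $\varepsilon(t)$ by $2\int_{1/2}^1\varepsilon(ut)\,du$, which lies between $\varepsilon(t)$ and $\varepsilon(t/2)$, we may suppose that $\varepsilon$ is continuous. Put
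$$\gamma(t)=\frac{\varepsilon(t)}{\max(1,t)^{p-1}},\qquad\tau_n=\Big(\sum_{i\le n}|x_i|^p\Big)^{1/p},\qquad(Tx)_n=\gamma(\tau_n)|x_n|^{p-1}\operatorname{sgn}x_n.$$
Since $\gamma$ is nonincreasing,
$$\langle Tx,x\rangle\ge\gamma(\|x\|)\|x\|^p=\|x\|\varepsilon(\|x\|)\qquad\text{for }\|x\|\ge1,$$
and
$$\|Tx\|_{p'}^{p'}=\sum_n\gamma(\tau_n)^{p'}(\tau_n^p-\tau_{n-1}^p)\le p\int_0^\infty\gamma(t)^{p'}t^{p-1}\,dt<\infty.$$
Each coordinate of $Tx$ is a continuous function of finitely many coordinates of $x$. On the bounded range of $T$, the weak topology is that of coordinatewise convergence. Hence $T$ is weak-to-weak continuous on all of $\ell_p$. □

**Remark 3.7.** For example, when $p\neq2$ and $s>0$, the rate $\|x\|/(\log\|x\|)^s$ is attainable in $\ell_p$ exactly when $s>1/p'$. In $\ell_2$, the identity attains $\|x\|^2$. Theorem 3.3 extends the classical characterization by coercive linear operators to nonlinear and multivalued maps, without any Lipschitz or monotonicity condition.

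## 4 Generalized Mixed Variational-like Inequalities on Unbounded Sets

Let $K\subseteq X$ be nonempty, closed, convex and unbounded. Let $A:X^*\times X^*\to X^*$, $g:K\to X^*$, $\eta:K\times K\to X$ and $f:K\to\mathbb R\cup\{+\infty\}$ be given. The problem of [3] is to find $\hat x\in K$ and $\hat\xi\in T(\hat x)$ such that
$$\langle A(g(\hat x),\hat\xi),\eta(y,\hat x)\rangle+f(y)-f(\hat x)\ge0,\qquad\forall y\in K,$$
where $T(x)=H(x,V(x))$ is a composite multifunction. The hypotheses of [3, Theorem 2.10] entail the following two conditions, the first by [3, Lemma 2.1].

(H1) $T:K\to2^{X^*}$ has weak\* compact values and is weak-to-weak\* upper semicontinuous on $K$.

(H2) For some $x_0\in K$ and $\xi_0\in T(x_0)$,
$$\inf_{\xi\in T(x)}\frac{\langle A(g(x_0),\xi_0)-A(g(x),\xi),\eta(x_0,x)\rangle+f(x)-f(x_0)}{\|\eta(x_0,x)\|}\to+\infty$$
as $\|x\|\to\infty$ in $K$.

**Theorem 4.1.** *Let $X$ be a Banach space. Assume (H1), (H2), and that $(x,\xi)\mapsto A(g(x),\xi)$ is jointly continuous from the product of the weak and weak\* topologies to the weak\* topology.*

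(i) *Suppose that $\eta(y,x)=y-x$ and $f(x)\le c(1+\|x\|)$ on $K$ for some $c$. Then every closed subspace that has a translate contained in $K$ is Hilbertian. In particular, $X$ is Hilbertian if $K=X$.*

(ii) *Suppose that $X$ is separable, $K=X$ and $f=0$, with $\eta$ arbitrary. Then $X$ embeds isomorphically into a finite power of $X^*$. In particular, $X$ is not isomorphic to $\ell_p$ or $L_p[0,1]$ for $1<p<\infty$, $p\ne2$.*

*Proof.* The multifunction $x\mapsto\{x\}\times T(x)$ is upper semicontinuous with compact values. So is its continuous image $\widetilde T(x)=A(g(x),T(x))$.

(i) Let $Z$ be such a subspace. Since $K$ is closed and convex, $x_0+Z\subseteq K$. By (H2) and the bound on $f$, the multifunction
$$z\mapsto\{\xi|_Z:\xi\in\widetilde T(x_0+z)\}$$
is coercive on $Z$. Apply Theorem 3.3.

(ii) For large $\|x\|$, put $w_x=-\eta(x_0,x)/\|\eta(x_0,x)\|$. By (H2), $\inf_{\xi\in\widetilde T(x)}\langle\xi,w_x\rangle\to\infty$. By Theorem 2.8, this infimum is at most $C(1+\sum_j\|S_jx\|)$ on a cofinite subspace $Y_0$. Hence $(S_1,\dots,S_r)$ is bounded below on $Y_0$, and $X$ embeds into a finite power of $X^*$.

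For $X=\ell_p$ or $L_p[0,1]$, such a power has cotype $2$ when $p>2$ and type $2$ when $p<2$. In each case $X$ lacks that property. □

**Remark 4.2.** Joint continuity follows from the hypotheses of [3, Theorem 2.10] when $A(\zeta,\xi)=\xi$, when $A(\zeta,\xi)=\zeta+\xi$, or when $g$ is constant. We make no claim for a general separately continuous $A$.

Theorem 4.1 uses neither pseudomonotonicity nor $\widetilde H$-hemicontinuity. Thus, in the setting of (i) with $K=X$, no weakening of those two assumptions can bring a non-Hilbertian space within the scope of [3, Theorem 2.10]. The results in Section 3 of [3] assume upper semicontinuity only on finite-dimensional sections, so this obstruction does not concern them.

We finish with four examples showing that restrictions made above are needed.

**Example 4.3** (Continuity on bounded sets). On $\ell_p$, $1<p<\infty$, the duality mapping $Jx=(|x_n|^{p-1}\operatorname{sgn}x_n)_n$ is monotone, coercive and weakly continuous on bounded sets [2]. So Theorem 3.3 requires semicontinuity on the whole space. The argument given for [3, Theorem 2.10] uses semicontinuity only on bounded parts of $K$. Our results show that assuming it only there makes a substantial difference.

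**Example 4.4** (Cones). Let $1<p<2$, and let $K$ be the positive cone of $\ell_p$. For $x\in K$ and $w\in\ell_p$, Hölder's inequality gives
$$\sum_{n>m}x_n^{p-1}|w_n|\le\Big(\sum_nx_n|w_n|^{p-1}\Big)^{p-1}\Big(\sum_{n>m}|w_n|^p\Big)^{2-p}.$$
The first sum on the right is a continuous linear functional of $x$. So the series for $\langle Jx,w\rangle$ converges uniformly on a relative weak neighborhood of each point of $K$. Hence $J$ is weakly continuous and coercive on all of $K$. The subspace in Theorem 4.1(i) therefore cannot be replaced by a cone that generates it.

**Example 4.5** (Growth of $f$). In any Banach space, (H1) and (H2) hold with $K=X$, $T(x)=\{0\}$, $A(\zeta,\xi)=\xi$, $\eta(y,x)=y-x$ and $f(x)=\|x\|^2$. So a growth restriction on $f$ is necessary in Theorem 4.1(i).

**Example 4.6** (The space $\ell_1$). On $\ell_1$, let $T$ be the subdifferential of the norm:
$$T(x)=\{\xi\in B_{\ell_\infty}:\xi_nx_n=|x_n|\text{ for all }n\}.$$
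Its graph is closed for the product of the weak and weak\* topologies, and $B_{\ell_\infty}$ is weak\* compact. Thus $T$ is weakly upper semicontinuous. It is monotone and $\kappa(x)=\|x\|$. Hence superlinear coercivity is needed in Theorem 3.3, and the exclusion of $\ell_1$ is needed in Theorem 3.5.
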